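\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\Cb}{\mathbb C}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Pv}{\mathsf P}
\newcommand{\Y}{\mathbf Y}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\allowdisplaybreaks

\title{Degrees of Freedom of Multiple-Access Wiener Phase Noise Channels with Oversampling: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symbol-synchronous Gaussian multiple-access channel without feedback is considered. Each of the $K$ users has rectangular pulses, power $P$ and its own independent Wiener phase noise, and the receiver takes $\lfloor P^\al\rfloor$ samples per symbol, with $\al>0$.
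For one receive antenna and non-zero gains, the sum-capacity pre-log, taken as $P\to\infty$ at fixed $K$, is shown to lie between $\min\{\al,1/2\}\sqrt K/8$ and an absolute constant times $\sqrt K$.
For a fixed number $N$ of antennas and almost all gains, it is of order $K^{1-1/(2N)}$.
Ideal oscillators give a pre-log of at most $N$, so phase noise increases the degrees of freedom by a factor that is unbounded in $K$.
The outer bound holds for all gains and all input distributions, even if the transmitters cooperate.
\end{abstract}

\section{Introduction}

A free-running oscillator multiplies the transmitted signal by a Wiener phase noise (WPN) process. On a point-to-point link this costs degrees of freedom. The capacity pre-log falls from $1$ to $1/2$ with one sample per symbol, and oversampling recovers only part of the loss: Barletta and Rini \cite{BR17} proved that, with rectangular pulses, the pre-log saturates at $3/4$. They traced this limit to the difficulty of predicting a Wiener process observed in additive noise.

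In an uplink, every user has its own oscillator and the receiver sees only the sum of $K$ drifting carriers. We show that the effect of phase noise is then reversed when $K$ is large. The fast fluctuations of the sum reveal the second moments of the $K$ carriers. The fluctuations of the second moments reveal moments of degree up to four, and so on. Each step doubles the degree and halves the exponent of the accuracy. Locating $K$ points in the plane takes moments of degree about $\sqrt K$, so each user obtains a pre-log of order $1/\sqrt K$. A single antenna thus supports on the order of $\sqrt K$ degrees of freedom. The harder part of the paper is to prove that no signaling scheme improves on this order.

\subsubsection*{State of the Art}
Three lines of work are relevant.

For the \emph{single-user} channel, the symbol-rate pre-log is due to Lapidoth \cite{Lap02}. Ghozlan and Kramer \cite{GK17} showed that oversampling achieves $3/4$. Bounds for an oversampling factor $P^\al$ appear in \cite{BK15u,BK15l}, and the generalized degrees of freedom (GDoF) were completed in \cite{BR17}. Linewidths that scale with $P$ are treated in \cite{BR20}.

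Channels with \emph{several oscillators} are studied at one sample per symbol in \cite{KDE15,YS17}. There the pre-log cannot exceed the number of receive antennas. It is known in other settings that the waveform carries more than its symbol-rate samples, for instance with symbol-asynchronous users \cite{Ver89} and with noncoherent fading \cite{Dor14}. We know of no published result on how the pre-log of the oversampled channel grows with the number of oscillators.

In \emph{filtering and statistics}, Picard \cite{Pic93} used the quadratic variation of a noisily observed signal to estimate a hidden state. The halving of the accuracy exponent in one such step is familiar from \cite{GJ01,Hof02}. Our inner bound iterates a covariation estimator of the type introduced by Zhou \cite{Zhou96}. Our outer bound borrows four general ideas: coupling Brownian motions through orthogonal maps \cite{Ken86}, coupling by a change of measure \cite{ATW06}, covering sums of independent variables by their moments \cite{DP15}, and separating dominant coordinates from a regular remainder \cite{Ser07}.

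\subsubsection*{Contribution}
We study the $K$-user version of the oversampled WPN (OWPN) channel of \cite{BR17}, with synchronous symbols, $N$ receive antennas and no feedback.

\smallskip\noindent
$\bullet$ \textbf{Sec. \ref{sec:outer}-- Capacity outer bound:}
For all gains and any oversampling factor, the sum pre-log is at most $c_NK^{1-1/(2N)}$. The bound covers every input distribution, including those that place the users at many different power levels.

\smallskip\noindent
$\bullet$ \textbf{Sec. \ref{sec:inner}-- Capacity inner bound:}
For $\al>0$, independent inputs achieve the same order. This holds for all non-zero gains if $N=1$, and for almost all gains if $N\ge2$.

\smallskip\noindent
$\bullet$ \textbf{Sec. \ref{sec:dof}-- Degrees of freedom:}
The two bounds give the scaling law. The law is unchanged if the amplitude fading neglected in \cite{BR17} is restored, and no common pulse confined to the symbol interval improves its order.

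\subsubsection*{Paper Organization}
Sec.~\ref{sec:model} defines the channel and Sec.~\ref{sec:known} collects known facts. Secs.~\ref{sec:outer} and~\ref{sec:inner} prove the two bounds, Sec.~\ref{sec:dof} combines them, and Sec.~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}

The symbol time is one and the oversampling factor is $L$. The output is
\begin{equation}\label{eq:channel}
Y_{mL+i}=\sum_{k=1}^K h_kX_{k,m}e^{j\Theta_k(m+i/L)}+W_{mL+i},
\qquad 1\le m\le M,\quad 0\le i<L.
\end{equation}
The gains $h_k\in\Cb^N$ are fixed and known, and the noise samples are iid $\mathcal{CN}(0,2I_N)$. The phases are
$\Theta_k(t)=\Theta_k(0)+\sigma_kB_k(t)$, where $\sigma_k>0$, the $B_k$ are standard Brownian motions and the $\Theta_k(0)$ are uniform on $[0,2\pi)$. All these variables are independent of each other and of the inputs. The inputs satisfy $\E|X_{k,m}|^2\le P/L$.

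Let $X_m=(X_{k,m})_k$ and let $\Y_m$ collect the samples of symbol $m$. As in \cite{BR17}, the sum capacity is defined through mutual information:
\[
\Ccal(P,L)=\limsup_{M\to\infty}\frac1M\sup I(X^M;\Y^M),
\]
with the supremum over inputs that are independent across users. The GDoF $\underline D_K(\al)$ and $\overline D_K(\al)$ are the lower and upper limits of $\Ccal(P,\lfloor P^\al\rfloor)/\log P$ as $P\to\infty$.

Throughout, $P$ is large. The constants in $\lesssim$ and $O(\cdot)$ and the rates in $o(\cdot)$ may depend on $K,N,h_k,\sigma_k$ and $\al$, but not on the input. We write $|\cdot|$ for the Euclidean or operator norm and $\preceq$ for the semidefinite order.

Both bounds rest on one identity. Let $V_k=A_ke^{j\theta_k}$ be the normalized carrier of user $k$. For a polynomial $p$ in $x\in\Cb^N$ and $\bar x$, and a set $S$ of users, define the \emph{moment}
\[
\mu_S[p]=\sum_{k\in S}p^{(k)}(A_k,\theta_k),\qquad
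p^{(k)}(A_k,\theta_k)=\sigma_k^{-2}\,p(\sigma_k^2h_kV_k).
\]
We omit $S$ when it contains all users. The noiseless output $Z=\sum_kh_kV_k$ consists of moments of degree one. With $\partial_k=\partial/\partial\theta_k$, a function $f$ of the phases has drift $\Lcal f=\frac12\sum_k\sigma_k^2\partial_k^2f$, and two functions have covariation rate $\Gamma(f,g)=\sum_k\sigma_k^2\,\partial_kf\,\partial_kg$. Let $\dot p(x)=\frac{d}{d\phi}p(e^{j\phi}x)|_{\phi=0}$, a polynomial of degree at most that of $p$. Then
\begin{equation}\label{eq:gamma}
\Gamma(\mu_S[p],\mu_S[q])=\mu_S[\dot p\,\dot q].
\end{equation}

\section{Known Results}
\label{sec:known}

\begin{thm}{\bf Single-user GDoF \cite{GK17,BK15u,BR17}.}\label{th:single}
For $K=N=1$ and $h_1\ne0$, the GDoF equal $(1+\min\{\al,1/2\})/2$.
\end{thm}

For any $K$, the pre-log is at most $N$ if $L=1$, since the output of a symbol then lies in $\Cb^N$. The same is true for every $L$ if the oscillators are ideal, or if all users share one oscillator: given the common phase, the sum of the derotated samples is a sufficient statistic.

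Besides It\^o's formula and standard martingale inequalities, we use the following facts.
\begin{itemize}
\item[(F1)] Suppose that, with probability at least $1-\gamma$, $X$ lies in a set determined by $Y$ whose measure under the law of $X$ is at most $\rho$. Then $I(X;Y)\ge(1-\gamma)\log(1/\rho)-\log2$. This is Fano's inequality for lists.
\item[(F2)] A semialgebraic set is a finite union of smooth submanifolds \cite{BCR98}. A non-degenerate Brownian motion on a torus, started uniformly, almost surely misses any given smooth submanifold of codimension at least two \cite[Ch.~8]{MP10}.
\item[(F3)] Let $R(t)$ be an adapted orthogonal matrix and $u(t)$ an adapted vector with $|u|\le c$. Then the law of $\int_0^\cdot(R\,dB+u\,dt)$ on $[0,1]$ is within total variation $c/2$ of the Wiener measure. This follows from L\'evy's characterization, Girsanov's theorem and Pinsker's inequality.
\end{itemize}

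\section{Outer Bound}
\label{sec:outer}

\begin{thm}{\bf Capacity outer bound.}\label{th:outer}
There is a constant $c_N$, depending only on $N$, such that for all $K$, all gains, all $\sigma_k>0$ and any $L=L(P)$,
\[
\Ccal(P,L)\le\big(c_NK^{1-\frac1{2N}}+o(1)\big)\log P .
\]
The bound also holds if the inputs of different users are dependent.
\end{thm}

We partition the inputs of one symbol into cells, on which the moments of degree $2^\ell$ agree to an accuracy $P^{-O(2^{-\ell})}$. A coupling then shows that the receiver cannot tell apart two inputs of the same cell. The coupling needs the moments to respond to the phases in a non-degenerate way. This fails when a few users dominate a moment, so such users are removed at each level and described individually.

Set $\bar P=P\log P$. For $v=(A,\theta(0))\in[0,1]^K\times[0,2\pi)^K$, let $\theta_k(t)=\theta_k(0)+\sigma_kB_k(t)$, and let $\Pv_v$ be the law of
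\[
\Y=\Big(\sqrt{\bar P/L}\;Z(\theta(i/L))+W_i\Big)_{0\le i<L}.
\]
Let $J\ge0$ be the least integer with $4^{NJ}\ge K$. For $0\le\ell\le J+1$ define
\begin{equation}\label{eq:param}
\ka_\ell=P^{2^{-(J+\ell)/2}},\qquad
r_\ell=P^{-2^{-\ell-1}}\ka_\ell^{-25},\qquad
\ep_\ell=r_\ell\ka_\ell^{-2},\qquad
\tau_\ell=r_\ell\ka_\ell^{4}.
\end{equation}
Then $\ka_{\ell-1}=\ka_\ell^{\sqrt2}$, the sequences $r_\ell,\ep_\ell,\tau_\ell$ increase with $\ell$, and
\begin{equation}\label{eq:range}
\log(\ka_\ell/\ep_\ell)\le29\cdot2^{-\ell}\log P\qquad(\ell\le J).
\end{equation}
Let $n_\ell\le4^{N(\ell+1)}$ be the dimension of the space of real polynomials of degree at most $2^\ell$ on $\Cb^N$. The functions $p^{(k)}(A_k,\cdot)$ below are trigonometric polynomials of bounded degree. A mean-square bound on them therefore also bounds their values and derivatives.

\subsection{The partition}

We first partition the amplitudes $A$, by successive refinements $\ell=0,\dots,J$. On entering level $\ell$, each cell carries a set $S_{\ell-1}$ of users and a list $\tilde\p_\ell$ of $O(1)$ real polynomials of degree at most $2^\ell$, such that
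\begin{equation}\label{eq:bounded}
|\tilde\p_\ell^{(k)}(A_k,\phi)|\lesssim1\quad\text{for all $k\in S_{\ell-1}$, all $\phi$ and all $A$ in the cell.}
\end{equation}
Initially there is one cell, $S_{-1}$ contains all users, and $\tilde\p_0$ lists the real and imaginary parts of the coordinates. Thus $\mu_{S_{-1}}[\tilde\p_0]=Z$.

Choose from $\tilde\p_\ell$ a basis $\p$ of its span that has maximal volume. It has at most $n_\ell$ elements. By Cramer's rule, every member of $\tilde\p_\ell$ is a combination of them with coefficients in $[-1,1]$. Write $\p=\bar\p+\p_\circ$, where $\bar\p$ is the average of $\p$ over the rotations $x\mapsto e^{j\phi}x$.

\emph{Step 1: removing dominant users.}
For $S\subseteq S_{\ell-1}$ let
\[
g_k(\phi)=\sigma_k\,\partial_\phi\p^{(k)}(A_k,\phi),\qquad
H_S(\theta)=\frac{\ep_\ell^2}{\ka_\ell^2}I+\sum_{k\in S}g_k(\theta_k)g_k(\theta_k)^{\mathsf T},\qquad
\Delta(S)=\max_\theta\det H_S(\theta).
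\]
If $\ell<J$, let $S_\ell$ minimize $\Delta(S)\ka_\ell^{-|S|/2}$, with ties broken by a fixed rule. If $\ell=J$, let $S_J=\emptyset$. Split the cell according to the value of $S_\ell$, and let $k_\ell=|S_{\ell-1}\setminus S_\ell|$. For $\ell<J$, minimality gives
\begin{equation}\label{eq:robust}
\Delta(S_\ell\setminus\{k,l\})\ge\Delta(S_\ell)/\ka_\ell\qquad\text{for all }k,l.
\end{equation}
It also gives $\ka_\ell^{k_\ell/2}\le\Delta(S_{\ell-1})/\Delta(S_\ell)\lesssim(\ka_\ell/\ep_\ell)^{2n_\ell}$. By \eqref{eq:range},
\begin{equation}\label{eq:removed}
k_\ell\le116\,n_\ell\,2^{(J-\ell)/2}+o(1)\qquad(\ell<J).
\end{equation}

\emph{Step 2: quantization.}
Split further so that, within each cell,
\begin{itemize}
\item[(a)] each function $\p^{(k)}(A_k,\cdot)$ with $k\in S_{\ell-1}\setminus S_\ell$ varies by at most $\ep_\ell$;
\item[(b)] the vector $\mu_{S_\ell}[\bar\p]$, which does not depend on $\theta$, varies by at most $\ep_\ell$;
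\item[(c)] the matrix $\Sigma=\sum_{k\in S_\ell}\frac1{2\pi}\int_0^{2\pi}\p_\circ^{(k)}\p_\circ^{(k)\mathsf T}d\phi$ varies by at most $\ep_\ell^2/2$.
\end{itemize}

\emph{Step 3: normalization.}
Fix one value $\hat\Sigma$ of $\Sigma$ in the cell, and an orthonormal eigenbasis of it. Let $E$ have one row $e^{\mathsf T}/s$ for each basis vector $e$ whose eigenvalue $s^2$ is at least $\ep_\ell^2$. Put $\q_\ell=E\p_\circ$. By (c), throughout the cell,
\begin{equation}\label{eq:white}
|E|\le1/\ep_\ell,\qquad \tfrac12I\preceq E\Sigma E^{\mathsf T}\preceq\tfrac32I .
\end{equation}
Let $\tilde\p_{\ell+1}$ consist of the entries $q_a$ of $\q_\ell$ and of all products $\dot q_a\dot q_b$. By \eqref{eq:white}, it satisfies \eqref{eq:bounded} on $S_\ell$. This completes level $\ell$.

Each discarded eigenvector satisfies $e^{\mathsf T}\Sigma e\le\frac32\ep_\ell^2$. Together with (a) and (b), this gives
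\begin{equation}\label{eq:tower}
\mu_{S_{\ell-1}}[\tilde\p_\ell]=c+\sum_{k\in S_{\ell-1}\setminus S_\ell}\pi_k(\theta_k)+T\mu_{S_\ell}[\q_\ell]+O(\ep_\ell).
\end{equation}
Here the vector $c$, the trigonometric polynomials $\pi_k$ and the matrix $T$ are $O(1)$ and depend only on the cell. The remainder depends on $A$, and its derivatives in $\theta$ are also $O(\ep_\ell)$.

For a given $A$, define the following functions of $\theta\in\mathbb R^K$:
\[
F_\ell=\big((\theta_k)_{k\notin S_\ell},\ \mu_{S_\ell}[\q_\ell]\big),\qquad
G_\ell=[\sigma_1\partial_1F_\ell,\dots,\sigma_K\partial_KF_\ell],\qquad
\Gamma_\ell=G_\ell G_\ell^{\mathsf T}.
\]
Then $F_J=\theta$ and $|G_\ell|\lesssim1$. By \eqref{eq:gamma}, $\Gamma_\ell$ is block diagonal, with blocks $\mathrm{diag}(\sigma_k^2)_{k\notin S_\ell}$ and $(\mu_{S_\ell}[\dot q_a\dot q_b])_{a,b}$. Hence \eqref{eq:tower} expresses $Z$ through $F_0$, and both $F_{\ell-1}$ and $\Gamma_{\ell-1}$ through $F_\ell$.

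Finally, over each amplitude cell, we split the inputs $v=(A,\theta(0))$ so that each $F_\ell(\theta(0))$ varies by $O(\ep_\ell)$.

\begin{lem}{\bf Number of cells.}\label{lem:count}
The partition can be chosen with at most $P^{c_NK^{1-1/(2N)}+o(1)}$ cells.
\end{lem}
\begin{IEEEproof}
Step 1 creates at most $2^K$ pieces. In (a), the real Fourier coefficients of $\p^{(k)}(A_k,\cdot)$ are polynomials of degree at most $2^\ell$ in the scalar $A_k$, and they are bounded on the cell. A non-constant one takes each of $O(1/\ep_\ell)$ grid values at most $2^\ell$ times. So $O(1/\ep_\ell)$ pieces per removed user suffice. Item (b) needs $O(\ep_\ell^{-n_\ell})$ pieces.

In (c), the entries of $\Sigma$ are the values of one linear functional on fixed polynomials of degree at most $2^{\ell+1}$. Thus $\Sigma$ ranges over a bounded part of a linear space of dimension at most $n_{\ell+1}$, and $O(\ep_\ell^{-2n_{\ell+1}})$ pieces suffice.

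The final split needs $O(\ep_\ell^{-n_\ell-k_\ell})$ pieces for level $\ell$, because the phases removed earlier are already quantized more finely. By \eqref{eq:range}, the exponent of $P$ in the total count is at most
\[
58\sum_{\ell=0}^J2^{-\ell}(n_{\ell+1}+n_\ell+k_\ell)+o(1).
\]
Use \eqref{eq:removed} for $\ell<J$, and $k_J\le K\le4^{NJ}$. Up to a factor depending only on $N$, the sum is at most $\sum_\ell2^{(2N-1)\ell}2^{(J-\ell)/2}$. This geometric sum is at most $4\cdot2^{(2N-1)J}$, and $2^J<2K^{1/(2N)}$.
\end{IEEEproof}

\subsection{Non-degeneracy along the path}

Let $\gamma(v)$ be the probability that $\Gamma_\ell(\theta(t))\succ\ka_\ell^{-2}I$ fails for some $\ell\le J$ and some $t\in[0,1]$.

\begin{lem}\label{lem:regular}
If $\theta(0)$ is uniform, then $\E\,\gamma(A,\theta(0))=o(1)$, uniformly in $A$.
\end{lem}
\begin{IEEEproof}
Consider real trigonometric polynomials $f_1,\dots,f_K$ of bounded degree such that $\max|f_l|=1$ and $f_l$ does not depend on $\theta_l$. We claim that, uniformly over such families,
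\begin{equation}\label{eq:avoid}
\Pr\Big[\min_{t\le1}\max_l|f_l(\theta(t))|\le\rho\Big]\to0\qquad\text{as }\rho\to0.
\end{equation}
The common zero set of a family is a finite union of submanifolds, none of them open. Suppose one is a hypersurface. It is transversal to some $\partial_l$ at some point, so its projection along $\theta_l$ contains an open set. Then $f_l\equiv0$, which is excluded. By (F2), the minimum in \eqref{eq:avoid} is therefore positive almost surely, which proves the limit for each family. The limit is uniform because the families form a compact set and the minimum is $1$-Lipschitz in the family for the supremum norm.

For $\ell=J$ the required inequality is immediate. Fix $\ell<J$, $S=S_\ell$ and $k\in S$. Apply \eqref{eq:avoid} with $\rho=1/\log P$ to
\[
f_l=\det H_{S\setminus\{k,l\}}\big/\Delta(S\setminus\{k,l\}),\qquad 1\le l\le K.
\]
These polynomials depend on $A$ but not on $\theta(0)$. The determinant of $H_S$ increases with $S$. Hence, by \eqref{eq:robust}, with probability $1-o(1)$,
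\[
\det H_{S\setminus\{k\}}(\theta(t))\ge\frac{\Delta(S)}{\ka_\ell\log P}\qquad\text{for all }t\le1,\ k\in S.
\]
On this event, let $H=H_{S\setminus\{k\}}(\theta(t))$ and let $\phi$ be any angle. The matrix $H+g_k(\phi)g_k(\phi)^{\mathsf T}$ is a value of $H_S$, so
\[
1+g_k(\phi)^{\mathsf T}H^{-1}g_k(\phi)=\frac{\det(H+g_k(\phi)g_k(\phi)^{\mathsf T})}{\det H}\le\ka_\ell\log P .
\]
It follows that $g_k(\phi)g_k(\phi)^{\mathsf T}\preceq(\ka_\ell\log P)H_S(\theta(t))$. Average over $\phi$ and sum over $k$. Since $\p_\circ^{(k)}$ has mean zero, Wirtinger's inequality gives $\Sigma\preceq O(\ka_\ell\log P)H_S(\theta(t))$. Multiply by $E$ and $E^{\mathsf T}$ and use \eqref{eq:white}:
\[
\tfrac12I\preceq O(\ka_\ell\log P)\Big(\ka_\ell^{-2}I+\big(\mu_S[\dot q_a\dot q_b]\big)_{a,b}\Big).
\]
So the second block of $\Gamma_\ell$ is at least a constant times $I/(\ka_\ell\log P)$. The first block is constant and positive definite.
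\end{IEEEproof}

\subsection{Coupling within a cell}

\begin{lem}\label{lem:couple}
If $v$ and $v'$ lie in the same cell, then $\|\Pv_v-\Pv_{v'}\|_{\rm TV}\le\gamma(v)+o(1)$.
\end{lem}
\begin{IEEEproof}
Unprimed quantities are evaluated at $(A,\theta)$ and primed ones at $(A',\theta')$. Put
\[
y_\ell=F'_\ell-F_\ell,\qquad b_\ell=\Lcal F'_\ell-\Lcal F_\ell .
\]
Let $\Omega$ be the open set of pairs $(\theta,\theta')$ such that $|y_\ell|<r_\ell$ and $\Gamma_\ell\succ\ka_\ell^{-2}I$ for all $\ell\le J$. We drive the two phase vectors by
\begin{equation}\label{eq:sde}
d\theta=\mathrm{diag}(\sigma)\,dB,\qquad d\theta'=\mathrm{diag}(\sigma)\,(R\,dB+u\,dt).
\end{equation}
The orthogonal matrix $R$ and the vector $u$ will be smooth functions on $\Omega$, chosen to keep the pair inside $\Omega$.

For $1\le\ell\le J$, let $T_\ell=O(1)$ be the Jacobian, at $F_\ell$, of the map by which \eqref{eq:tower} expresses $F_{\ell-1}$ through $F_\ell$. This map is the same for $v$ and $v'$, and it is affine apart from the terms $\pi_k(\theta_k)$. Apply \eqref{eq:tower} and its first two derivatives to both inputs, and note that $r_\ell^2\le\ep_\ell\le r_\ell$. On $\Omega$ we obtain
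\begin{align}
y_{\ell-1}&=T_\ell y_\ell+O(\ep_\ell),& b_{\ell-1}&=T_\ell b_\ell+O(r_\ell),\label{eq:rel1}\\
G_{\ell-1}&=T_\ell G_\ell+O(r_\ell),& G'_{\ell-1}&=T_\ell G'_\ell+O(r_\ell),\label{eq:rel2}\\
\Gamma'_{\ell-1}&=\Gamma_{\ell-1}+O(r_\ell),& Z'&=Z+O(r_0).\label{eq:rel3}
\end{align}
Also $G_J=G'_J=\mathrm{diag}(\sigma)$ and $b_J=0$. Since $r_{\ell+1}=o(\ka_\ell^{-2})$, we have $\Gamma'_\ell\succeq\frac12\ka_\ell^{-2}I$ for all $\ell\le J$.

\emph{The rotation.}
Starting from $R_J=I$ and going down, we build orthogonal matrices $R_\ell$ with
\begin{equation}\label{eq:rot}
|G'_\ell R_\ell-G_\ell|\lesssim\ka_\ell r_{\ell+1}.
\end{equation}
Assume \eqref{eq:rot} for some $\ell\ge1$. By \eqref{eq:rel2}, $|G'_{\ell-1}R_\ell-G_{\ell-1}|\lesssim\ka_\ell r_{\ell+1}$. Write
\[
G_{\ell-1}=\Gamma_{\ell-1}^{1/2}Q,\qquad G'_{\ell-1}R_\ell=(\Gamma'_{\ell-1})^{1/2}Q',
\]
so that $Q$ and $Q'$ have orthonormal rows. The two square roots are at least $I/(2\ka_{\ell-1})$, so by \eqref{eq:rel3} they differ by $O(\ka_{\ell-1}r_\ell)$. Hence
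\[
|Q'-Q|\lesssim\ka_{\ell-1}(\ka_\ell r_{\ell+1}+\ka_{\ell-1}r_\ell)\lesssim\ka_\ell^3r_{\ell+1}=o(1).
\]
Let $\tilde R$ be the orthogonal polar factor of $Q'^{\mathsf T}Q+(I-Q'^{\mathsf T}Q')(I-Q^{\mathsf T}Q)$. This matrix equals $I$ when $Q=Q'$, so $\tilde R$ is smooth and $|\tilde R-I|\lesssim|Q'-Q|$. Moreover $Q'\tilde R=Q$. Set $R_{\ell-1}=R_\ell\tilde R$. Then $G'_{\ell-1}R_{\ell-1}=(\Gamma'_{\ell-1})^{1/2}Q$, which gives \eqref{eq:rot} for $\ell-1$.

Take $R=R_0$. Since $\ka_\ell^3r_{\ell+1}$ increases with $\ell$, we have $|R-R_\ell|\lesssim\ka_\ell^3r_{\ell+1}$. Therefore
\begin{equation}\label{eq:noise}
|G'_\ell R-G_\ell|\lesssim\ka_\ell^3r_{\ell+1}\qquad(0\le\ell\le J).
\end{equation}

\emph{The drift.}
Let $w_\ell=-y_\ell/\tau_\ell-b_\ell$ and define
\[
u_J=(G'_J)^{-1}w_J,\qquad
u_{\ell-1}=u_\ell+(G'_{\ell-1})^{\mathsf T}(\Gamma'_{\ell-1})^{-1}\big(w_{\ell-1}-G'_{\ell-1}u_\ell\big).
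\]
Then $G'_\ell u_\ell=w_\ell$ for each $\ell$, and $|u_J|\lesssim\ka_J^{-4}$. If $|u_\ell|\le1$, then \eqref{eq:rel1} and \eqref{eq:rel2} give
\[
G'_{\ell-1}u_\ell=T_\ell w_\ell+O(r_\ell)=-y_{\ell-1}/\tau_\ell-b_{\ell-1}+O(\ka_\ell^{-6}).
\]
Using $\tau_{\ell-1}\le\tau_\ell$ and $3\sqrt2>4$, we get
\[
|u_{\ell-1}-u_\ell|\lesssim\ka_{\ell-1}\big(\ka_{\ell-1}^{-4}+\ka_\ell^{-6}\big)=o(\ka_\ell^{-4}).
\]
By downward induction this holds for all $\ell\ge1$. Since $\ka_\ell^{-4}$ increases with $\ell$, the choice $u=u_0$ satisfies
\begin{equation}\label{eq:drift}
|u|\lesssim\ka_J^{-4}=o(1),\qquad G'_\ell u+b_\ell=-y_\ell/\tau_\ell+o(\ka_\ell^{-4})\qquad(0\le\ell\le J).
\end{equation}

\emph{The exit time.}
Run \eqref{eq:sde} until the pair is outside $\Omega$, and use $R=I$ and $u=0$ afterwards. Because $R$ is orthogonal, It\^o's formula gives, before the exit,
\[
dy_\ell=(G'_\ell u+b_\ell)\,dt+d\mathsf M_\ell,\qquad d\mathsf M_\ell=(G'_\ell R-G_\ell)\,dB .
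\]
By \eqref{eq:drift} and $\tau_\ell\ka_\ell^{-4}=r_\ell$,
\[
y_\ell(t)=e^{-t/\tau_\ell}y_\ell(0)+o(r_\ell)+\int_0^te^{-(t-s)/\tau_\ell}d\mathsf M_\ell(s).
\]
The first term is $O(\ep_\ell)=o(r_\ell)$. Cut $[0,1]$ into intervals of length $\tau_\ell$. By \eqref{eq:noise}, the exponential martingale inequality and a union bound, with probability $1-o(1)$ the stopped martingale $\mathsf M_\ell$ oscillates by at most $\ka_\ell^3r_{\ell+1}\tau_\ell^{1/2}\log P$ on every interval. Integration by parts bounds the last integral by a constant times the same quantity, for all $t$. By \eqref{eq:param},
\[
\big(\ka_\ell^3r_{\ell+1}\tau_\ell^{1/2}/r_\ell\big)^2=\ka_\ell^{35-25\sqrt2},
\]
which is a negative power of $P$. Thus every $y_\ell$ remains $o(r_\ell)$ up to the exit. The pair can then be outside $\Omega$ only because the condition on some $\Gamma_\ell$ fails. So it stays in $\Omega$ on $[0,1]$ with probability at least $1-\gamma(v)-o(1)$.

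On that event, \eqref{eq:rel3} shows that the two noiseless output vectors are at squared distance $O(\bar Pr_0^2)=o(1)$. The Gaussian laws centered at them are within $o(1)$ in total variation. The output generated by $\theta$ has law $\Pv_v$. By (F3) and \eqref{eq:drift}, the law of the output generated by $\theta'$ is within $o(1)$ of $\Pv_{v'}$.
\end{IEEEproof}

\subsection{From cells to capacity}

\begin{IEEEproof}[Proof of Th.~\ref{th:outer}]
For symbol $m$, let $v$ have components $A_k=|X_{k,m}|\sqrt{L/\bar P}$ and $\theta_k(0)=\Theta_k(m)+\arg X_{k,m}$ modulo $2\pi$. Given $v$, the block $\Y=\Y_m$ is independent of all inputs and all earlier outputs. Hence
\[
I(X^M;\Y_m\mid\Y^{m-1})\le I(v;\Y).
\]
Whatever the joint law of the inputs, $\theta(0)$ is uniform and independent of $A$.

The event $\max_kA_k>1$ has probability $\rho\le K/\log P$. If the phase increments are revealed, the channel is linear and Gaussian with $K$ complex inputs. This event therefore contributes at most $\log2+\rho K\log(1+O(P/\rho))=O(1)$. We may thus assume that $A\in[0,1]^K$.

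Let $c$ be the cell of $v$. Let $\hat v$ be obtained by rounding each $A_ke^{j\theta_k(0)}$ to a grid of mesh $\bar P^{-1/2}$. It takes $P^{O(1)}$ values. Using the same phase increments for both inputs shows that the relative entropy of $\Pv_v$ with respect to $\Pv_{\hat v}$ is $O(1)$. Hence $I(v;\Y\mid c,\hat v)=O(1)$, and
\[
I(v;\Y)\le H(c)+I(\hat v;\Y\mid c)+O(1).
\]
Fix a point $v_c$ in each cell. Given $v$, couple $\Y$ maximally with $\Y'\sim\Pv_{v_c}$. Lems.~\ref{lem:regular} and~\ref{lem:couple} give $\Pr[\Y\ne\Y']=o(1)$. Since $\Y'$ is independent of $v$ given $c$,
\[
I(\hat v;\Y\mid c)\le I(\hat v;\Y\mid\Y',c)\le\log2+\Pr[\Y\ne\Y']\,O(\log P)=o(\log P).
\]
Lem.~\ref{lem:count} bounds $H(c)$. Summing over $m$ completes the proof.
\end{IEEEproof}

\section{Inner Bound}
\label{sec:inner}

\begin{thm}{\bf GDoF inner bound.}\label{th:inner}
Let $\al>0$ and $\beta=\min\{\al,1/2\}$. If $N=1$, assume that all $h_k\ne0$. If $N\ge2$, assume that $(h_1,\dots,h_K)$ lies outside a certain set of Lebesgue measure zero. Then
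\[
\underline D_K(\al)\ge\frac{\beta}{8N}K^{1-\frac1{2N}}.
\]
\end{thm}

We use $X_{k,m}=\sqrt{P/L}\,U_{k,m}$, with $U_{k,m}$ iid uniform on the unit disc. Within symbol $m$, the carriers are $V_k(t)=U_{k,m}e^{j\Theta_k(t)}$. Let $\Fcal_t$ be generated by the inputs, the phases up to time $t$ and the noise samples taken strictly before $t$.

Let $\tau$ be a multiple of $1/L$. A \emph{$\tau$-tracker} of a moment $f$ is a function $\hat f$ of the samples in a window $[t,t+\tau)$ inside one symbol, with $t$ any sampling time, whose error $\xi=\hat f-f(V(t))$ satisfies
\[
\xi=O(\tau^{1/2}),\qquad \E[\xi\mid\Fcal_t]=O(\tau).
\]
Here and in the next lemma, $O(\cdot)$ is understood in every $L^p$ norm with $p<\infty$. A $\tau$-tracker is also a tracker for any larger $\tau$. The condition on the bias is what allows the next lemma to be iterated.

\begin{lem}{\bf Doubling.}\label{lem:double}
If the moments $f$ and $g$ have $\tau$-trackers with $\tau=o(1)$, then $\Gamma(f,g)$ has a $\tau'$-tracker with $\tau'\asymp\tau^{1/2}$.
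\end{lem}
\begin{IEEEproof}
Let $n=\lceil\tau^{-1/2}\rceil$ and $\tau'=(n+3)\tau$. A subscript $i$ refers to time $t+i\tau$. Write $\hat f_i=f_i+\xi_i$ and $\hat g_i=g_i+\zeta_i$, and define
\[
\hat\Gamma=\frac1{n\tau}\sum_{i=1}^n(\hat f_{i+1}-\hat f_i)(\hat g_{i+2}-\hat g_{i-1}).
\]
Let $a_i=f_{i+1}-f_i$ and $b_i=g_{i+1}-g_i$. Each of $a_i,b_i,\xi_i,\zeta_i$ is $\Fcal_{i+1}$-measurable, is $O(\tau^{1/2})$, and has conditional mean $O(\tau)$ given $\Fcal_i$. The $i$th summand is
\[
(a_i+\xi_{i+1}-\xi_i)(b_{i-1}+b_i+b_{i+1}+\zeta_{i+2}-\zeta_{i-1}).
\]
Its expansion contains three kinds of terms.
\begin{itemize}
\item The term $a_ib_i$ has conditional mean $\tau\Gamma(f,g)_i+O(\tau^2)$ given $\Fcal_i$.
\item The terms $\xi_{i+1}b_{i+1}-\xi_ib_i$ telescope, and their sum is $O(\tau)$.
\item Every other product has two different indices. Given the $\sigma$-field of the larger index, its conditional mean is $O(\tau^{3/2})$.
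\end{itemize}
Subtracting these conditional means leaves a bounded number of martingales, each with $n$ increments of size $O(\tau)$. By Burkholder's inequality,
\[
\hat\Gamma=\frac1n\sum_{i=1}^n\Gamma(f,g)_i+\mathsf M+O(\tau^{1/2}),\qquad
\mathsf M=O(n^{-1/2}),\quad\E[\mathsf M\mid\Fcal_t]=0 .
\]
Finally, $\Gamma(f,g)_i-\Gamma(f,g)_0$ is $O(\tau'^{1/2})$ and has conditional mean $O(\tau')$ given $\Fcal_t$. Since $1/n\asymp\tau^{1/2}\asymp\tau'$, the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Th.~\ref{th:inner}]
Let $d$ be the power of two with $2NK^{1/(2N)}\le d<4NK^{1/(2N)}$. Let $\mathcal P_d$ be the space of real-valued polynomials of degree at most $d$ in $x$ and at most $d$ in $\bar x$. Its dimension is $\binom{d+N}{N}^2$. Let $\Psi(V)$ be the vector of the moments $\mu[p]$ over a basis of $\mathcal P_d$.

\emph{Estimating $\Psi$.}
Let $\tau=\lceil L/\sqrt P\rceil/L\asymp P^{-\beta}$. The average of $\sqrt{L/P}\,Y_i$ over a window of length $\tau$ is a $\tau$-tracker of $Z$, since its noise variance is $O(1/(P\tau))=O(\tau)$.

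For a monomial $p$ in $x$ alone, $\dot p=j\deg(p)\,p$. By \eqref{eq:gamma}, Lem.~\ref{lem:double} and induction, the moments of such monomials of degree at most $2^\ell$ have trackers at a scale of order $\tau^{2^{-\ell}}$. The same holds for their conjugates. One more application of the lemma multiplies a monomial in $x$ by one in $\bar x$. Hence $\Psi$ has a tracker at a scale of order $\tau^{1/(2d)}=o(1)$, with error $O(\eta)$, where
\[
\eta=P^{-\beta/(4d)}.
\]
Let $V^+$ be the carriers at the first sample of symbol $m$, and $V^-$ those at the last sample of symbol $m-1$. The tracker estimates $\Psi(V^+)$. Since the phases are stationary and reversible, the same tracker run backwards estimates $\Psi(V^-)$.

\emph{Inverting $\Psi$.}
We have $\dim\mathcal P_{d/2-1}\ge(d/(2N))^{2N}\ge K$. So, for $(x_1,\dots,x_K)$ outside a proper real algebraic set, there are $\lambda_k\in\mathcal P_{d/2-1}$ with $\lambda_k(x_l)=1$ if $l=k$ and $0$ otherwise. This applies to $x_k=\sigma_k^2h_kV_k$ for almost every $V$: directly if $N=1$, and for almost all gains by Fubini's theorem if $N\ge2$. In both cases we may take all $h_k\ne0$.

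Let $a$ be any real affine function that vanishes at $x_k$. The polynomial $\lambda_k^2a\in\mathcal P_d$ has gradient $\nabla a$ at $x_k$ and zero gradient at the other points. Hence the differential of $\Psi$ is injective at almost every $V$.

Fix $\gamma>0$. Both $V^+$ and $V^-$ are uniform on the unit polydisc. Choose a compact set $\mathcal K$ of probability at least $1-\gamma$ on which the differential is injective and no coordinate vanishes. Finitely many balls on which $\Psi$ is bi-Lipschitz cover $\mathcal K$. Knowing $\Psi(V)$ to within $O(\eta)$ therefore confines $V\in\mathcal K$ to $O(1)$ balls of radius $O(\eta)$.

\emph{The rate.}
The phases move by $O(L^{-1/2})=O(\eta)$ between the two samples. Apart from this movement, $U_{k,m}$ equals $U_{k,m-1}V_k^+/V_k^-$. By Chebyshev's inequality, the output and $U_{m-1}$ determine a set of volume $O(\eta^{2K})$ that contains $U_m$ with probability at least $1-3\gamma$. The implied constant depends on $\gamma$. By the chain rule and (F1),
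\[
I(X^M;\Y^M)\ge\sum_{m=2}^MI(U_m;\Y^M,U_{m-1})\ge(M-1)\Big((1-3\gamma)\frac{\beta K}{2d}\log P-O(1)\Big).
\]
Let $M\to\infty$, then $P\to\infty$, then $\gamma\to0$, and use $d<4NK^{1/(2N)}$.
\end{IEEEproof}

\section{Degrees of Freedom Analysis}
\label{sec:dof}

Ths.~\ref{th:outer} and~\ref{th:inner} together give the scaling law.

\begin{thm}{\bf GDoF of the multiple-access OWPN channel.}\label{th:main}
Let $\al>0$ and let all $\sigma_k>0$. For all non-zero gains if $N=1$, and for almost all gains if $N\ge2$,
\[
\frac{\min\{\al,1/2\}}{8N}\,K^{1-\frac1{2N}}\ \le\ \underline D_K(\al)\ \le\ \overline D_K(\al)\ \le\ c_N\,K^{1-\frac1{2N}} .
\]
In particular, for fixed $\al$, one receive antenna supports $\Theta(\sqrt K)$ degrees of freedom.
\end{thm}

\subsubsection*{Discussion}
Barletta and Rini \cite{BR17} ask whether their GDoF depend on two modeling choices: the neglect of the amplitude fading caused by the receive filter, and the rectangular pulse. For the scaling in Th.~\ref{th:main}, both questions can be answered. The outer bound uses the observation model only through two properties. Given the phases, the channel is linear and Gaussian, and two noiseless outputs are at squared distance at most $\bar P\sup_t|Z-Z'|^2$. Both hold for the continuous-time output with any unit-energy pulse that is common to the users and confined to the symbol interval. The inner bound uses the observation model only through the first tracker, and the average of true integrate-and-dump samples is such a tracker. So amplitude fading leaves both bounds unchanged, and no such pulse improves the order.

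Phase modulation alone gives a single user at most $1/4$ \cite{BR17}. With many users it attains the order in Th.~\ref{th:main}. Take the $U_{k,m}$ uniform on the unit circle. For almost all gains, Fubini's theorem shows that the differential of $\Psi$ is injective at almost every point of the torus. The list in the proof of Th.~\ref{th:inner} then has measure $O(\eta^K)$, which gives half the stated inner bound.

The gain comes from the spectral broadening caused by the oscillators, and the scheme uses a receiver bandwidth that grows with $P$. The order of the limits also matters: $P$ tends to infinity at fixed $K$. The additive terms in our bounds depend on $K$, and we make no claim about gains at moderate power.

\section{Conclusion}
\label{sec:concl}

With synchronous rectangular pulses, independent Wiener oscillators and polynomial oversampling, a single-antenna multiple-access channel with non-zero gains has on the order of $\sqrt K$ degrees of freedom. With $N$ antennas and almost all gains, the order is $K^{1-1/(2N)}$. The exponent balances the number of moments of a given degree against the accuracy with which they can be tracked in noise. The exact value of the GDoF and their precise dependence on $\al$ are not determined here, nor is the scaling with band-limited pulses or with feedback.

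\end{document}
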